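\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{Remark}{Remark}
\newtheorem{Corollary}{Corollary}
\newtheorem{Problem}{Problem}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\newcommand{\col}{\operatorname{col}}
\DeclareMathOperator*{\esup}{ess\,sup}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\title{Output Synchronization of Uncertain Nonlinear Multi-Agent Systems with Unmatched Disturbances over Switching Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies leader-following output synchronization of uncertain strict-feedback followers when bounded measurable disturbances with unknown bounds enter every equation. The leader is marginally stable, and the network is jointly connected and undirected among the followers. We first assume that the unmatched nonlinearities are globally Lipschitz, with no growth restriction on the matched one. A continuous distributed control law with an unbounded gain $\omega(t)$, which uses no model of the nonlinearities, then achieves exact synchronization. Its input is bounded when there are no unmatched terms. If the matched nonlinearity has linear growth, a disturbance in the $m$th equation of a follower of order $r$ leads to an error $O(\omega^{-m})$ and an input $O(\omega^{r-m})$, and this trade-off is sharp for $m<r$. Under the same growth condition, for each individual disturbance, a weighted peak of the error and the input is asymptotically within a constant factor of that of any noncausal input. Finally, a supervisor extends exact synchronization to locally Lipschitz nonlinearities of arbitrary growth.
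\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{eader-following} output synchronization asks the outputs of a group of followers to approach the output of a leader, although each follower communicates only with its current neighbors. A distributed observer can supply every follower with an estimate of the leader's signal even if the network is disconnected at every instant \cite{book}. What remains is to track this estimate in spite of uncertain dynamics and disturbances. The difficulty of that task depends on where the disturbances enter.

For uncertain nonlinear followers of higher order over jointly connected networks, disturbances generated by an exosystem were rejected in \cite{LH}. Huang \cite{Huang} allowed followers of different orders, used only the output of the leader, and rejected all bounded piecewise continuous disturbances with unknown bounds by a discontinuous adaptive law. The output-based distributed observer has since been extended to some exponentially unstable leaders \cite{CLH}. As noted at the end of \cite{Huang}, however, the disturbances there are matched: they enter the same equation as the input.

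The results on unmatched disturbances that we know of are of three kinds. In the first, the error only reaches a small neighborhood of zero; see \cite{BR}, the recent paper \cite{Mess}, and, for networks, \cite{SSN}. In the second, the error vanishes, but the disturbances must have bounded derivatives \cite{EF,Davila}. The third is closest to our work: in \cite{LE}, a growing gain drives the first state of a single integrator chain to zero under bounded unmatched perturbations. To our knowledge, these works do not determine how much input exact synchronization requires, or whether a controller that does not know the disturbances can manage with that amount.

This paper answers both questions and removes the matching condition from Theorem 2 of \cite{Huang}. We keep the assumptions of \cite{Huang} on the leader and the network. In the first three contributions below, the unmatched nonlinearities are globally Lipschitz, which covers all the followers of \cite{Huang}.

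First, one continuous control law achieves exact synchronization under bounded measurable disturbances in every equation. It uses two components of the follower's state and no model of the nonlinearities. In the setting of \cite{Huang}, its input is bounded, with asymptotic amplitude at most that of the ideal feedforward input.

Second, we find the price of a mismatch. Let $\omega(t)\to\infty$ be the gain of the law, and let the matched nonlinearity have linear growth. If the first nonsmooth term is in equation $m$ of a follower of order $r$, the error is $O(\omega^{-m})$ and the input is $O(\omega^{r-m})$, although the law does not know $m$. For $m<r$, a square wave shows that no input can improve one of these orders and keep the other.

Third, under the same growth condition, the law is nearly optimal for each disturbance, and not only in the worst case. The peak of $\max\{\omega^r|e|,|u|\}$, where $e$ is the error and $u$ the input, is asymptotically within a constant factor of that of any input chosen with full knowledge of the plant and of the future.

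Fourth, a supervisor yields exact synchronization for locally Lipschitz nonlinearities of arbitrary growth. It preserves the estimates above if the unmatched nonlinearities are Lipschitz wherever the output is bounded.

Several of our tools are borrowed. The distributed observer is that of \cite{book,Huang}. The scaling is the usual high-gain scaling \cite{KP}, with a growing gain as in \cite{Chitour,LE}. The inner loop is a funnel controller \cite{IRS} with a vanishing funnel \cite{LT}, and the recovery mode of the supervisor is the design of \cite{BR}. Comparison with a noncausal controller is the subject of competitive control, developed in \cite{GH} for known linear plants and quadratic costs. Our filter and our lower bound follow ideas from the theory of $K$-functionals \cite{DL}.

Section \ref{PF} states the problem. Section \ref{MR1} gives the control law and proves synchronization, and Section \ref{MR2} treats optimality. Section \ref{MR3} adds the supervisor, and Section \ref{Con} concludes.

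{\bf Notation.} $\col(\cdot)$ stacks its arguments, and $|\cdot|$ is the maximum norm or the induced matrix norm. $\|\cdot\|_1$ is the $L^1$ norm; for a stable strictly proper transfer function, it is the $L^1$ norm of the impulse response. A {\em weight} is a nondecreasing function $\rho:[0,\infty)\to(0,\infty)$, and
\[
[w]_\rho=\lim_{T\to\infty}\ \esup_{t\ge T}\ |w(t)|/\rho(t).
\]
The symbols $O$ and $o$ refer to $t\to\infty$. The letter $c$ denotes constants that may depend on the solution and change from line to line. Differential equations hold almost everywhere.

\section{Problem Formulation}\label{PF}
For $i=1,\dots,N$, the $i$th follower is
\begin{equation}\label{plant}
\begin{split}
\dot x_{ki}&=x_{(k+1)i}+f_{ki}(\bar x_{ki},t)+d_{ki}(t),\quad 1\le k<r_i\\
\dot x_{r_ii}&=u_i+f_{r_ii}(x_i,t)+d_{r_ii}(t),\qquad y_i=x_{1i}
\end{split}
\end{equation}
where $r_i\ge1$, $x_{ki},u_i\in\mathbb R$, $\bar x_{ki}=\col(x_{1i},\dots,x_{ki})$, and $x_i=\bar x_{r_ii}$. The functions $f_{ki}$ and the disturbances $d_{ki}$ are unknown. They are called matched if $k=r_i$ and unmatched otherwise. We write $g_{ki}=f_{ki}+d_{ki}$. The leader is
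\begin{equation}\label{leader}
\dot v_0=Sv_0,\qquad y_0=Fv_0
\end{equation}
with $v_0\in\mathbb R^n$ and $y_0\in\mathbb R$.

The network is a graph $\bar{\mathcal G}_{\sigma(t)}$ on the nodes $0,1,\dots,N$, where node $0$ is the leader. The switching signal $\sigma$ is piecewise constant, takes finitely many values, and has a positive dwell time. Let $\bar{\mathcal N}_i(t)$ be the set of nodes from which follower $i$ receives information at time $t$. The following four assumptions are those of \cite{Huang}.

\begin{Assumption}\label{a1}
$S$ is marginally stable.
\end{Assumption}
\begin{Assumption}\label{a2}
$(F,S)$ is detectable.
\end{Assumption}
\begin{Assumption}\label{a3}
Some subsequence of the switching instants divides the time axis into intervals of uniformly bounded length, over each of which the union graph has a spanning tree rooted at node $0$.
\end{Assumption}
\begin{Assumption}\label{a4}
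At every time, the subgraph on the nodes $1,\dots,N$ is undirected.
\end{Assumption}

With $S_0=S$ and a constant vector $L_0$, the adaptive distributed observer is
\begin{equation}\label{obs}
\begin{split}
\dot v_i&=S_iv_i+L_i\textstyle\sum_{j\in\bar{\mathcal N}_i(t)}F(v_j-v_i)\\
\dot S_i&=\mu_1\textstyle\sum_{j\in\bar{\mathcal N}_i(t)}(S_j-S_i)\\
\dot L_i&=\mu_2\textstyle\sum_{j\in\bar{\mathcal N}_i(t)}(L_j-L_i),\qquad \hat y_i=Fv_i.
\end{split}
\end{equation}
We quote the following result from Theorems 3.4 and 4.7 of \cite{book}; see also Remark 1 and Lemma 1 of \cite{Huang}.

\begin{Lemma}\label{lobs}
Under Assumptions \ref{a1}--\ref{a4}, there is an $L_0\in\mathbb R^n$ such that, for all $\mu_1,\mu_2>0$ and all initial conditions, the solution of \eqref{leader}, \eqref{obs} exists on $[0,\infty)$, and $v_i-v_0$, $S_i-S$, and $L_i-L_0$ tend to zero exponentially.
\end{Lemma}

We fix such an $L_0$. Since $v_0$ is bounded, so are $y_0$, each derivative of $y_0$, $\hat y_i$, and $\dot{\hat y}_i$. The next two assumptions concern the followers. The second is dropped in Section \ref{MR3}.

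\begin{Assumption}\label{a5}
Each $f_{ki}$ is measurable in $t$ and locally Lipschitz in $\bar x_{ki}$ uniformly in $t$, and $f_{ki}(0,\cdot)$ is bounded. Each $d_{ki}$ is measurable and bounded.
\end{Assumption}
\begin{Assumption}\label{a6}
For $k<r_i$, $f_{ki}$ is globally Lipschitz in $\bar x_{ki}$ uniformly in $t$.
\end{Assumption}

None of these bounds or Lipschitz constants is known. By Assumption \ref{a5}, $|g_{r_ii}(x_i,t)|\le\phi_i(|x_i|)$ for some nondecreasing $\phi_i$. If $\phi_i$ can be taken affine, we say that $f_{r_ii}$ has {\em linear growth}.

\begin{Problem}\label{prob}
Find a control law in which follower $i$ uses only time, its own variables, and information from $\bar{\mathcal N}_i(t)$, such that, for all initial conditions, the closed-loop solution exists on $[0,\infty)$ and $e_i=y_i-y_0$ tends to zero for every $i$.
\end{Problem}

Since $\dot y_i$ jumps with $d_{1i}$, we cannot always ask the derivatives of $e_i$ to converge. The following notion tells how many will.

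\begin{Definition}
Follower $i$ has {\em regularity} $m\in\{1,\dots,r_i\}$ if, for each $k<m$, $g_{ki}$ is of class $C^{m-k}$ in $(\bar x_{ki},t)$, and its partial derivatives up to that order are bounded for bounded $\bar x_{ki}$, uniformly in $t$.
\end{Definition}

\begin{Remark}\label{rsource}
Every follower has regularity $1$. The followers of \cite{Huang} are obtained by setting $g_{ki}=0$ for $k<r_i$ and $f_{r_ii}=-f_i^T(x_i,t)\theta_i$. Under the hypotheses of \cite{Huang}, they satisfy Assumptions \ref{a5} and \ref{a6} and have regularity $r_i$.
\end{Remark}

\section{Output Synchronization}\label{MR1}
The observer \eqref{obs} does not depend on the followers' states. We therefore treat one follower at a time and omit the index $i$.

Choose any $C^1$ function $\omega$ on $[0,\infty)$ such that
\begin{equation}\label{om}
\omega\ge1,\quad \dot\omega\ge0,\quad \omega\to\infty,\quad \dot\omega/\omega\to0.
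\end{equation}
Examples are $1+\ln(1+t)$ and any positive power of $1+t$. As $\ln\omega=o(t)$, Lemma \ref{lobs} gives
\begin{equation}\label{decay}
\omega^r(\hat y-y_0)\to0 .
\end{equation}

Next, choose $\gamma>0$, let $a=\gamma/(2^r(r+1))$, and define
\[
Q_b(\lambda)=(1+\lambda/b)^{-r-1},\quad G=1-(1-Q_1)(1-Q_a)^{r-1}.
\]
Write $G=p_1/p$ with $p=(1+\lambda)^{r+1}(1+\lambda/a)^{r^2-1}$. The relative degree of $G$ is at least $r+1$, so $\deg p_1<r^2$. Each factor of $1-G$ vanishes at $0$, so $p-p_1=\lambda^rp_2$ for a polynomial $p_2$ of degree $r^2$. Let $(A_c,B_c,C_c)$ be the controllable canonical realization of order $r^2$ of $p_1/p_2$, and let
\[
\Psi(q)=q/(1-q^2),\qquad |q|<1 .
\]
The control law consists of \eqref{obs} and
\begin{equation}\label{law}
\begin{split}
\dot\zeta&=\omega A_c\zeta+\omega^{r+1}B_c(\hat y-y),\qquad \nu=C_c\zeta\\
\dot\chi&=\nu,\qquad s=x_r-\chi,\qquad q=t\,\omega s\\
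u&=-\Psi(q).
\end{split}
\end{equation}
It is defined for $|q|<1$, which holds for every state at $t=0$. The first line computes a desired value $\nu$ of $\dot x_r$, and the other two make $x_r$ follow its integral.

The analysis rests on three lemmas. Let $(A,B,C)$ be the chain of $r$ integrators $\dot\xi_k=\xi_{k+1}$, with input in the last equation and output $\xi_1$. Put
\[
\cA=\begin{bmatrix}A&BC_c\\-B_cC&A_c\end{bmatrix},\qquad
\cB_0=\begin{bmatrix}0\\B_c\end{bmatrix},
\]
and, for $1\le k\le r$, let $\cB_k$ be the $k$th unit vector of $\mathbb R^{r+r^2}$.

\begin{Lemma}\label{lfil}
$\cA$ is Hurwitz and $\|G\|_1\le1+\gamma$. The system $\dot X=\cA X-\cB_0w_0-\cB_rw_r$ with $X=\col(\xi,\zeta)$ has the transfer relations
\begin{equation}\label{tf}
\begin{split}
\xi_1&=-Gw_0-\lambda^{-r}(1-G)w_r\\
C_c\zeta&=-\lambda^rGw_0+Gw_r .
\end{split}
\end{equation}
\end{Lemma}
\begin{Proof}
The system is the feedback connection of $\xi_1=\lambda^{-r}(C_c\zeta-w_r)$ and $C_c\zeta=-(p_1/p_2)(\xi_1+w_0)$. Its characteristic polynomial is a constant multiple of $\lambda^rp_2+p_1=p$, which is Hurwitz. Solving the two equations gives \eqref{tf}. Next,
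\[
G=Q_1+\frac{1-Q_1}{\lambda}\,(\lambda Q_a)\sum_{j=0}^{r-2}(1-Q_a)^j .
\]
For $j\ge1$ and $b>0$, $(1+\lambda/b)^{-j}$ has a nonnegative impulse response of integral one. Hence $(1-Q_1)/\lambda=\sum_{j=1}^{r+1}(1+\lambda)^{-j}$ has norm $r+1$, and $\lambda Q_a=a(1+\lambda/a)^{-r}-aQ_a$ has norm at most $2a$. A factor $1-Q_a$ at most doubles a norm. Thus $\|G\|_1\le1+(r+1)2^ra=1+\gamma$.
\end{Proof}

\begin{Lemma}\label{lvar}
Let $\mathcal H$ be Hurwitz, and let $M$ bound both $\sup_{\tau\ge0}|e^{\mathcal H\tau}|$ and $\int_0^\infty|e^{\mathcal H\tau}|d\tau$. Suppose $\dot X=\beta(t)(\mathcal HX+w)$, where $\beta$ is positive and continuous.
\begin{itemize}
\item[1)] If $|w|\le W+|X|/(2M)$ on $[t_0,t]$ for a constant $W$, then $|X(t)|\le2M(|X(t_0)|+W)$.
\item[2)] Suppose that, for all large $t$, the equation holds, $\beta\ge1$, and $w=\sum_kH_kw_k+\pi$, where the $H_k$ are constant vectors, $[w_k]_\rho<\infty$, and $[\pi]_\rho=0$. Then, for any matrix $\cC$,
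\[
[\cC X]_\rho\le\sum_k[w_k]_\rho\int_0^\infty|\cC e^{\mathcal H\tau}H_k|\,d\tau .
\]
\end{itemize}
\end{Lemma}
\begin{Proof}
With $\tau(t)=\int_{t_0}^t\beta$, we have
\[
X(t)=e^{\mathcal H\tau(t)}X(t_0)+\int_{t_0}^te^{\mathcal H(\tau(t)-\tau(t'))}w(t')\,d\tau(t').
\]
In 1), $\bar X=\max_{[t_0,t]}|X|$ thus satisfies $\bar X\le M|X(t_0)|+MW+\bar X/2$, which gives the claim. In 2), given $\epsilon>0$, take $t_0$ so large that $|w_k|\le([w_k]_\rho+\epsilon)\rho$ and $|\pi|\le\epsilon\rho$ after $t_0$. Multiply the formula by $\cC$ and use $\rho(t')\le\rho(t)$ in the integral. The first term tends to zero. Divide by $\rho(t)$, let $t\to\infty$, and then let $\epsilon\to0$.
\end{Proof}

We shall compare the closed loop with a locally Lipschitz curve $x^*(t)\in\mathbb R^r$. Define its residuals by
\begin{equation}\label{res}
\begin{split}
\delta_0&=x_1^*-\hat y,\qquad \delta_r=\dot x_r^*\\
\delta_k&=\dot x_k^*-x_{k+1}^*-g_k(\bar x_k^*,t),\quad 1\le k<r .
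\end{split}
\end{equation}
Let $z=\col(x_1,\dots,x_{r-1},\chi)$, and put
\begin{equation}\label{scale}
\xi_k=\omega^{r+1-k}(z_k-x_k^*),\qquad X=\col(\xi_1,\dots,\xi_r,\zeta).
\end{equation}

\begin{Lemma}\label{lkey}
Consider a solution of \eqref{plant}, \eqref{law} on $[t_0,T)$, $t_0>0$, under Assumptions \ref{a1}--\ref{a5}.
\begin{itemize}
\item[1)] If $T<\infty$ and $z$ and $\zeta$ are bounded, the solution extends beyond $T$. If $T=\infty$, then, for every weight $\rho$,
\begin{equation}\label{ub}
[u]_\rho\le[\nu-g_r(x,t)]_\rho .
\end{equation}
\item[2)] Suppose that, along the solution and for $k<r$,
\begin{equation}\label{lip}
|g_k(\bar x_k,t)-g_k(\bar x_k^*,t)|\le\ell\,|\bar x_k-\bar x_k^*| .
\end{equation}
Then
\begin{equation}\label{Xeq}
\begin{split}
\dot X&=\omega\Big(\cA X-\sum_{k=0}^r\cB_k\,\omega^{r-k}\delta_k+\pi\Big)\\
|\pi|&\le c\,(1/t+|X|/\omega),
\end{split}
\end{equation}
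where $c$ depends only on $r$, $\ell$, and an upper bound of $\dot\omega/\omega$.
\item[3)] If, in addition to \eqref{lip}, $T=\infty$ and $[\omega^{r-k}\delta_k]_\rho<\infty$ for $0\le k\le r$, then $[X]_\rho<\infty$, $[\pi]_\rho=0$, and
\begin{equation}\label{xb}
x_k-x_k^*=O(\rho\,\omega^{k-1-r}),\qquad 1\le k\le r .
\end{equation}
\end{itemize}
\end{Lemma}
\begin{Proof}
Since $|q|<1$, we have $\omega|s|<1/t$ throughout.

1) Let $\varphi=t\omega$. From $\dot s=u+g_r-\nu$ we obtain
\[
\dot u=\varphi\,\Psi'(q)\big(-u+\nu-g_r-q\dot\varphi/\varphi^2\big).
\]
Here $\Psi'\ge1$, and $\dot\varphi/\varphi^2=(1/t+\dot\omega/\omega)/(t\omega)$ is bounded on $[t_0,\infty)$ and tends to zero. If $T<\infty$ and $z,\zeta$ are bounded, so are $x$, $\nu$, and $g_r$. Part 1) of Lemma \ref{lvar} with $\mathcal H=-1$ shows that $u$ is bounded. Hence $q$ stays away from $\pm1$, and the solution extends. If $T=\infty$, part 2) of that lemma gives \eqref{ub}.

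2) Let $\Delta_k=g_k(\bar x_k,t)-g_k(\bar x_k^*,t)$. Then
\begin{align*}
\dot z_k-\dot x_k^*&=x_{k+1}-x_{k+1}^*+\Delta_k-\delta_k,\quad k<r\\
\dot z_r-\dot x_r^*&=\nu-\delta_r\\
\dot\zeta&=\omega\big(A_c\zeta-B_c\,\omega^r(x_1-x_1^*+\delta_0)\big).
\end{align*}
Also, $x_k=z_k$ for $k<r$ and $x_r=z_r+s$. Differentiating \eqref{scale} therefore gives the equation in \eqref{Xeq}, with $\pi$ made of three kinds of terms. The first is $(r+1-k)\dot\omega\xi_k/\omega^2$ in row $k\le r$. The second is $\omega s$ in row $r-1$ if $r\ge2$, or $-\cB_0\omega s$ if $r=1$. The third is $\omega^{r-k}\Delta_k$ in row $k<r$, and
\[
|\omega^{r-k}\Delta_k|\le\ell\max_{j\le k}\omega^{j-k-1}|\xi_j|\le\ell|X|/\omega .
\]
This proves the bound on $\pi$.

3) For large $t$, the coefficient $c/\omega$ is small enough for part 1) of Lemma \ref{lvar} to apply, with $W$ a constant multiple of $\rho(t)$. Thus $X=O(\rho)$, and then $[\pi]_\rho=0$. Finally, \eqref{xb} follows from \eqref{scale} and $s=o(1/\omega)$.
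\end{Proof}

We can now state the first main result.

\begin{Theorem}\label{t1}
Under Assumptions \ref{a1}--\ref{a6}, the control law \eqref{obs}, \eqref{law} solves Problem \ref{prob} with a continuous input. If a follower has regularity $m$, then
\begin{equation}\label{rates}
\begin{split}
e^{(k)}&=O(\omega^{k-m}),\qquad 0\le k<m\\
x_k&=O(1+\omega^{k-1-m}),\qquad 1\le k\le r\\
u&=O\big(\omega^{r-m}+\phi(c\,\omega^{\max\{r-m-1,0\}})\big).
\end{split}
\end{equation}
In particular, $u=O(\omega^{r-m})$ if $m\ge r-1$ or if $f_r$ has linear growth.
\end{Theorem}
\begin{Proof}
By Assumption \ref{a5}, there is a unique maximal solution, defined on some $[0,T)$, and $u$ is continuous along it. Suppose $T<\infty$. On $[T/2,T)$, the signals $s$, $\hat y$, and $\omega$ are bounded. By Assumption \ref{a6}, the derivative of $\col(z,\zeta)$ is then bounded by $c(1+|z|+|\zeta|)$, so $z$ and $\zeta$ are bounded. This contradicts part 1) of Lemma \ref{lkey}. Hence $T=\infty$.

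Define $x_1^*=y_0$, $x_{k+1}^*=\dot x_k^*-g_k(\bar x_k^*,t)$ for $k<m$, and $x_k^*=0$ for $k>m$. By induction, for $k\le m$, $x_k^*$ is bounded and has bounded continuous derivatives up to order $m+1-k$. Thus $\delta_k=0$ for $1\le k<m$, $\delta_k$ is bounded for $k\ge m$, and $\omega^r\delta_0\to0$ by \eqref{decay}. Condition \eqref{lip} holds by Assumption \ref{a6}. Lemma \ref{lkey} with $\rho=\omega^{r-m}$ yields
\begin{equation}\label{mid}
x_k-x_k^*=O(\omega^{k-1-m}),\qquad \nu=O(\omega^{r-m}).
\end{equation}
This proves the second line of \eqref{rates}. The third follows from \eqref{ub}, with the expression inside $O(\cdot)$ as the weight.

For $k<m$, the first $k$ equations of \eqref{plant} give $y^{(k)}=P_k(\bar x_{k+1},t)$. Here $P_k$ is a polynomial in $\bar x_{k+1}$ and in the partial derivatives of $g_j$, $j\le k$, of order at most $k-j$. Since $k-j<m-j$, $P_k$ is locally Lipschitz in $\bar x_{k+1}$ uniformly in $t$. The curve $x^*$ satisfies the same equations, so $y_0^{(k)}=P_k(\bar x_{k+1}^*,t)$. The first line of \eqref{rates} now follows from \eqref{mid}. Every follower has regularity $1$, so $e\to0$ in all cases.
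\end{Proof}

In the setting of \cite{Huang}, we recover the conclusion of its Theorem 2, together with a rate and a bound on the input.

\begin{Corollary}\label{c1}
Under Assumptions \ref{a1}--\ref{a5}, suppose $g_k=0$ for $k<r$. Let $x^*=\col(y_0,\dots,y_0^{(r-1)})$, and let $u^*=y_0^{(r)}-g_r(x^*,t)$ be the ideal feedforward input. Then, under \eqref{obs}, \eqref{law}, $e^{(k)}=O(\omega^{k-r})$ for $0\le k<r$, the signals $x$, $\zeta$, $\chi$, $u$ are bounded, and $[u]_1\le[u^*]_1$.
\end{Corollary}
\begin{Proof}
All but the last claim follow from the preceding proof with $m=r$ and $\rho=1$, which also gives $\pi\to0$. Let $Z=X-\cA^{-1}\cB_ry_0^{(r)}$. Since $y_0^{(r+1)}$ is bounded, \eqref{Xeq} becomes $\dot Z=\omega(\cA Z+o(1))$. Hence $Z\to0$ by Lemma \ref{lvar}. The $r$th component of $\cA Z$ is $\nu-y_0^{(r)}$, so this difference tends to zero. So does $g_r(x,t)-g_r(x^*,t)$, by Assumption \ref{a5}. The claim follows from \eqref{ub}.
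\end{Proof}

\begin{Remark}
The input can be made to grow as slowly as desired. Suppose $\phi$ is known up to a constant factor, as in \cite{Huang}, and let $\Omega(t)\to\infty$ be given. Choose $\omega$ so slow that $\omega^r+\phi(\omega^r)=o(\Omega)$. Then \eqref{rates} gives $e\to0$ and $u=o(\Omega)$ for all bounded disturbances.
\end{Remark}

\section{Optimality of the Disturbance Rejection}\label{MR2}
A {\em trajectory} of a follower is a pair $(x^*,u^*)$ that satisfies \eqref{plant} on $[0,\infty)$ with the given nonlinearities and disturbances, where $u^*$ is measurable and locally bounded. Its error is $e^*=x_1^*-y_0$. The initial state is free, and $u^*$ may depend on the plant, the leader, and the whole future of the disturbances.

We first show that, under linear growth, a large input and $\dot x_r^*$ have the same size.

\begin{Lemma}\label{lstate}
Let Assumptions \ref{a5} and \ref{a6} hold, and let $f_r$ have linear growth. If a trajectory has bounded output and $[u^*]_\rho<\infty$, then $[x^*]_\rho<\infty$. If also $\rho\to\infty$, then $[x^*]_\rho=0$ and $[\dot x_r^*]_\rho=[u^*]_\rho$.
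\end{Lemma}
\begin{Proof}
There is an $\ell$ with $|g_k(\bar x_k^*,t)|\le\ell(1+|\bar x_k^*|)$ for all $k\le r$. Choose $H$ such that $A-HC$ is Hurwitz, and let $M$ be its constant in Lemma \ref{lvar}. For a constant $\kappa\ge\max\{1,2M\ell\}$, put $Z_k=\kappa^{r+1-k}x_k^*$. Then $\dot Z=\kappa((A-HC)Z+w)$, where
\[
w=Bu^*+\kappa^rHx_1^*+\col(\kappa^{r-1}g_1,\dots,g_r).
\]
As in Lemma \ref{lkey}, $|w|\le|u^*|+c_\kappa+\ell|Z|/\kappa$ for a constant $c_\kappa$. Since $|x^*|\le|Z|/\kappa$, part 1) of Lemma \ref{lvar} gives, for large $t$,
\[
|x^*(t)|\le c'_\kappa+2M([u^*]_\rho+1)\rho(t)/\kappa .
\]
Thus $[x^*]_\rho<\infty$. If $\rho\to\infty$, then $[x^*]_\rho=0$ because $\kappa$ is arbitrarily large, and so $[\dot x_r^*-u^*]_\rho=0$.
\end{Proof}

The next result uses the constant
\[
K=\max\{\|\lambda^rG\|_1,\ \|\lambda^{-r}(1-G)\|_1\},
\]
which depends only on $r$ and $\gamma$.

\begin{Theorem}\label{t2}
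Under Assumptions \ref{a1}--\ref{a6}, consider a solution under the control law \eqref{obs}, \eqref{law}, and any trajectory $(x^*,u^*)$ of the same follower with bounded output.
\begin{itemize}
\item[1)] If $x^*$ and $u^*$ are bounded and $e^*=O(\omega^{-r})$, then $x$, $\zeta$, $\chi$, $u$ are bounded, $e=O(\omega^{-r})$, and $x-x^*\to0$.
\item[2)] If $f_r$ has linear growth, then, for every weight $\rho\to\infty$,
\begin{equation}\label{comp}
\begin{split}
[\omega^re]_\rho&\le(2+\gamma)[\omega^re^*]_\rho+K[u^*]_\rho\\
[u]_\rho&\le(1+\gamma)[u^*]_\rho+K[\omega^re^*]_\rho .
\end{split}
\end{equation}
\item[3)] For arbitrary $f_r$ and every weight, \eqref{comp} holds with $\dot x_r^*$ in place of $u^*$, and with $[g_r(x,t)]_\rho$ added to the right side of the second inequality.
\end{itemize}
\end{Theorem}
\begin{Proof}
We begin with 3). We may assume that $E^*=[\omega^re^*]_\rho$ and $U^*=[\dot x_r^*]_\rho$ are finite. For a trajectory, $\delta_k=0$ for $1\le k<r$ and $[\delta_r]_\rho=U^*$. By \eqref{decay}, $[\omega^r\delta_0]_\rho=E^*$. Part 3) of Lemma \ref{lkey} therefore applies. Using part 2) of Lemma \ref{lvar} in \eqref{Xeq}, and then Lemma \ref{lfil}, we obtain
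\[
[\xi_1]_\rho\le(1+\gamma)E^*+KU^*,\quad [\nu]_\rho\le KE^*+(1+\gamma)U^* .
\]
Now 3) follows from $\omega^re=\xi_1+\omega^re^*+o(1)$ and \eqref{ub}.

In 1), $E^*$ and $U^*$ are finite for $\rho=1$. Hence $X$ is bounded, and $x-x^*\to0$ by \eqref{xb}. So $x$, $\chi$, and $g_r(x,t)$ are bounded, and 3) gives the claims on $e$ and $u$.

In 2), we may assume that the right sides are finite. Lemma \ref{lstate} gives $U^*=[u^*]_\rho$ and $[x^*]_\rho=0$. By \eqref{xb}, $x-x^*=O(\rho/\omega)$. Thus $[x]_\rho=0$ and $[g_r(x,t)]_\rho=0$, and 2) follows from 3).
\end{Proof}

\begin{Remark}
Let $f_r$ have linear growth, let $J=\max\{\omega^r|e|,|u|\}$, and define $J^*$ likewise for a trajectory with bounded output. If $J^*$ is bounded, so is $J$, by Lemma \ref{lstate} and part 1). Otherwise, the weight $\rho(t)=1+\esup_{[0,t]}J^*$ in \eqref{comp} gives
\[
\limsup_{t\to\infty}\frac{\max_{[0,t]}J}{\esup_{[0,t]}J^*}\le2+\gamma+K .
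\]
This bound is independent of the nonlinearities, the disturbances, the leader, the network, and the initial conditions.
\end{Remark}

We next show that the orders in Theorem \ref{t1} are sharp, and that unbounded signals cannot be avoided.

\begin{Theorem}\label{t3}
Let Assumptions \ref{a1} and \ref{a5} hold, let $1\le m<r$, and let $D>0$. Suppose $g_m=D(-1)^{\lfloor t\rfloor}$ and $g_k=0$ for all other $k<r$, so that the follower has regularity $m$. Let $(x^*,u^*)$ be any trajectory.
\begin{itemize}
\item[1)] If $e^*\to0$, then $x^*$ and $u^*$ are not both bounded.
\item[2)] Let $\omega$ satisfy \eqref{om}, and let $\rho=\omega^{r-m}$. If $E=[\omega^me^*]_1$ and $U=[\dot x_r^*]_\rho$ are finite, then
\begin{equation}\label{low}
E^{r-m}U^m\ge c_{r,m}D^r,
\end{equation}
where $c_{r,m}>0$ depends only on $r$ and $m$. If $f_r$ has linear growth, the same holds with $U=[u^*]_\rho$.
\end{itemize}
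\end{Theorem}
\begin{Proof}
Let $\psi$ be smooth with support in $(-1,1)$. For $t_*\ge h>0$, put $\psi_h(t)=\psi((t-t_*)/h)$ and $I=[t_*-h,t_*+h]$. Integrating by parts $r$ times, with $x_{k+1}^*=\dot x_k^*-g_k$, gives
\[
\int(\dot x_r^*-y_0^{(r)})\psi_h=(-1)^r\!\int e^*\psi_h^{(r)}\pm\int g_m\psi_h^{(r-m)} .
\]
Hence, with $c_0=\max\{\|\psi\|_1,\|\psi^{(r)}\|_1\}$,
\begin{multline}\label{test}
h^{r-1}\Big|\int g_m\psi_h^{(r-m)}\Big|\\
\le c_0\Big(\max_I|e^*|+h^r\esup_I|\dot x_r^*-y_0^{(r)}|\Big).
\end{multline}
Choose $\psi$ with $\psi^{(r-m-1)}(0)=1/2$, let $t_*$ be a positive integer, and let $h\le1$. Inside $I$, $g_m$ is constant except for a jump of size $2D$ at $t_*$. The left side of \eqref{test} therefore equals $Dh^m$.

If $e^*\to0$ and $x^*,u^*$ are bounded, then $\dot x_r^*$ is bounded. Letting $t_*\to\infty$ gives $Dh^m\le ch^r$ for all $h\le1$, which is false for small $h$. This proves 1).

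For 2), fix $\kappa>0$ and take $h=\kappa/\omega(t_*)$. By \eqref{om}, $\omega(t)/\omega(t_*)\to1$ uniformly on $I$ as $t_*\to\infty$. Multiplying \eqref{test} by $\omega(t_*)^m$ and passing to the limit, we get
\[
D\kappa^m\le c_0(E+\kappa^rU)\qquad\text{for all }\kappa>0 .
\]
Small $\kappa$ shows that $E>0$. The choice $\kappa^m=2c_0E/D$ gives $E\le\kappa^rU$, which is \eqref{low} with $c_{r,m}=(2c_0)^{-r}$. The last claim follows from Lemma \ref{lstate}.
\end{Proof}

Part 1) of Theorem \ref{t2} requires the error $e^*$ to decay at a given rate. Our last result in this section shows that no causal law can do with $e^*\to0$ alone.

\begin{Theorem}\label{t4}
Let $r\ge2$, $y_0=0$, $x(0)=0$, $g_1=d_1(t)$, and $g_k=0$ for $k\ge2$, where $d_1$ is continuous and $|d_1|\le1$. Consider a control law under which the input on $[0,t]$ is determined by $d_1$ on $[0,t]$. Suppose it achieves $y\to0$ whenever $d_1$ is eventually a sinusoid. Then its input is unbounded for some $d_1$ for which the zero input gives $x\to0$.
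\end{Theorem}
\begin{Proof}
Choose $\psi$ as above, but now with $\int\psi^{(r-1)}(t)\cos t\,dt=1$. We construct $d_1$ on successive intervals $[T_j,T_{j+1}]$, starting from $T_1=0$.

Given $d_1$ on $[0,T_j]$, continue it provisionally by $\cos j(t-T_j)$ for all $t\ge T_j$. Inequality \eqref{test} holds for any disturbance. Apply it to the closed loop with $m=1$, $h=1/j$, and $t_*=T_j+2\pi l/j$, where $l$ is a positive integer. Its left side equals $1/j$. Since $y\to0$, for large $l$ we obtain $\esup_I|u|\ge j^{r-1}/(2c_0)$. Choose $T_{j+1}\ge T_j+1$ beyond such an interval $I$, with $j(T_{j+1}-T_j)$ a multiple of $2\pi$, and keep $d_1$ up to $T_{j+1}$.

The resulting $d_1$ is continuous, and by causality its input is unbounded. With the zero input, $x_2=\dots=x_r=0$ and $x_1=j^{-1}\sin j(t-T_j)$ on $[T_j,T_{j+1}]$, so $x\to0$.
\end{Proof}

\section{Unmatched Nonlinearities of Arbitrary Growth}\label{MR3}
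We now drop Assumption \ref{a6}. To prevent a finite escape, each follower alternates between the following two modes, starting with the first at $t=0$. The observer \eqref{obs} runs in both.

{\em Recovery mode.} If entered at $t_0$, this mode lasts until $t_0+1$. The states $\zeta$ and $\chi$ are frozen. With $\alpha_0=\hat y$, let
\begin{equation}\label{rec}
\eta_k=x_k-\alpha_{k-1},\quad \alpha_k=-\Psi(\eta_k/b_k),\quad u=\alpha_r
\end{equation}
for $1\le k\le r$. The function $b_1$ is affine in $t$, with $b_1(t_0+1)=1/\omega(t_0+1)$ and $b_1(t_0)=|\eta_1(t_0)|+b_1(t_0+1)$. For $k\ge2$, $b_k=|\eta_k(t_0)|+1$ is constant.

{\em Tracking mode.} On entering this mode at $t_1$, reset $\zeta=0$ and $\chi=x_r$. Apply \eqref{law} with $\omega$ replaced by
\[
\tilde\omega(t)=\omega(t)+\omega(t_1)|x(t_1)| .
\]
Monitor the available signal
\[
Y=\omega\,\col\big(z_1-\hat y,\ z_2/\tilde\omega,\ \dots,\ z_r/\tilde\omega^{r-1},\ \zeta/\tilde\omega^r\big),
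\]
and return to the recovery mode as soon as $|Y|=2\sqrt\omega$.

\begin{Theorem}\label{t5}
Under Assumptions \ref{a1}--\ref{a5}, this switched law solves Problem \ref{prob} with $e=O(\omega^{-1/2})$, and switches finitely often on each bounded interval. Suppose, in addition, that each $f_k$, $k<r$, is Lipschitz in $\bar x_k$ on every strip $|x_1|\le R$, uniformly in $t$. Then the follower eventually stays in the tracking mode, and \eqref{rates} and the conclusions of Theorem \ref{t2} hold.
\end{Theorem}
\begin{Proof}
Consider a recovery mode, on its maximal interval of existence, where $|\eta_k|<b_k$ for all $k$. Let $q_k=\eta_k/b_k$ and $\eta_{r+1}=0$. Then
\[
\dot\alpha_k=\frac{\Psi'(q_k)}{b_k}\big(-\alpha_k-\eta_{k+1}-g_k+\dot\alpha_{k-1}+\dot b_kq_k\big).
\]
Suppose $\bar x_k$ and $\dot\alpha_{k-1}$ are bounded, as is true for $k=1$. Part 1) of Lemma \ref{lvar} shows that $\alpha_k$ is bounded. So $q_k$ stays away from $\pm1$, and $\dot\alpha_k$ is bounded. If $k<r$, $x_{k+1}=\eta_{k+1}+\alpha_k$ is bounded too. By induction, the solution exists up to $t_1=t_0+1$, and $|y-\hat y|<1/\omega$ at $t_1$. The reset and the choice of $\tilde\omega$ then give $|Y(t_1)|\le1$.

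In a tracking mode, $\tilde\omega$ satisfies \eqref{om}, and $|Y|\le2\sqrt\omega$ bounds $z$ and $\zeta$ on bounded intervals. By Lemma \ref{lkey}, the solution exists until the mode ends. Each recovery mode lasts one time unit. Hence the switching instants do not accumulate, and the solution exists on $[0,\infty)$.

In a tracking mode, $|y-\hat y|\le|Y|/\omega+|s|\le3\omega^{-1/2}$. In each recovery mode after the first, $|y-\hat y|<b_1(t_0)\le4\omega(t_0)^{-1/2}$. With \eqref{om} and \eqref{decay}, this gives $e=O(\omega^{-1/2})$. In particular, $y$ is bounded.

Now assume the Lipschitz condition on strips, and take $x^*=\col(\hat y,0,\dots,0)$. Then \eqref{lip} holds with one $\ell$ for all times, $\delta_0=0$, and $\delta_1,\dots,\delta_r$ are bounded. In a tracking mode, $Y=\omega\tilde\omega^{-r}X$, where $X$ is \eqref{scale} formed with $\tilde\omega$. By \eqref{Xeq}, $\dot Y=\tilde\omega(\cA Y+w)$ with
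\[
w=-\sum_{k=1}^r\cB_k\frac{\omega\delta_k}{\tilde\omega^{k}}+\frac{\omega\pi}{\tilde\omega^{r}}
+\frac1{\tilde\omega}\Big(\frac{\dot\omega}{\omega}-\frac{r\dot\omega}{\tilde\omega}\Big)Y .
\]
Since $\tilde\omega\ge\omega$ and $\dot{\tilde\omega}=\dot\omega$, we have $|w|\le c+c|Y|/\omega(t_1)$, with the same $c$ in all tracking modes. If $t_1$ is large, part 1) of Lemma \ref{lvar} gives $|Y|\le2M(1+c)<2\sqrt{\omega(t_1)}$ throughout the mode, so the mode never ends. Thus the switching stops.

After the last switching, the law is \eqref{law} with a gain $\tilde\omega$ such that $\tilde\omega/\omega\to1$. Apart from existence of the solution, the proofs of Theorems \ref{t1} and \ref{t2} use Assumption \ref{a6} only for \eqref{lip} and for the first inequality in the proof of Lemma \ref{lstate}. Both involve only curves with bounded first component, so both remain valid.
\end{Proof}

\begin{Remark}
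The condition on strips allows unmatched terms that depend on the output alone, with arbitrary growth and unknown parameters. It holds for every follower of order two that satisfies Assumption \ref{a5}.
\end{Remark}

\section{Conclusion}\label{Con}
Under the assumptions of \cite{Huang} on the leader and the network, exact output synchronization does not require matched or smooth disturbances. For Lipschitz unmatched nonlinearities and a matched nonlinearity of linear growth, we have found the sharp trade-off between error and input, and a single law that comes within a constant factor of every noncausal input. These estimates are asymptotic and do not bound the transient. The law is time-varying with an unbounded gain, so it relies on noise-free measurements. The optimal trade-off for nonlinearities of arbitrary growth remains open.

\end{document}
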